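# The quadratic test sets the worst-case rate of locally orthogonal Dai–Kou conjugate gradient runs on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The improved Dai–Kou conjugate gradient algorithm of Liu, Liu and Dai monitors two local quantities. One is the orthogonality of the gradient to the last $m$ search directions. The other is a ratio $r_k$ that equals one when the objective is quadratic along the $k$th step. We ask which convergence rate these readings certify on a convex function with $L$-Lipschitz gradient. Consider runs that start with a steepest descent step, keep the orthogonality exactly, and satisfy $r_k\ge r$ for a fixed $r\in(0,1]$. We prove that their worst-case error after $N\ge m\ge2$ steps, over all dimensions, has exact order $LR^2m^{-2}(m/N)^{2r/(2-r)}$, where $R$ is the initial distance to a minimizer. For $r=1$, these runs attain the optimal rate $O(LR^2/N^2)$ even when $m=2$ and the function is not quadratic. Any tolerance in the quadratic test lowers the exponent, for every fixed $m$. We also show that the optimal guarantee fails if the quadratic stretch does not begin with a restart, and we give an upper bound that allows inexact line searches and inexact orthogonality.

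**Keywords** Conjugate gradient algorithm · Limited memory · Adaptive restart · Convex optimization · Worst-case complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is convex, has an $L$-Lipschitz gradient $g$, and attains its minimum $f^*$ at a point $x^*$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $F_k=f_k-f^*$ and $R=\|x_0-x^*\|$.

A conjugate gradient (CG) method [1] generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{2}$$

The parameters of Fletcher and Reeves [2], Dai and Yuan [3], and Dai and Kou [4] are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{DK}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\frac{\|y_k\|^2}{d_k^Ty_k}\frac{g_{k+1}^Td_k}{d_k^Ty_k}.$$

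Dai and Kou [4] restart their method when $f$ begins to look quadratic, as measured by

$$r_k=\frac{2(f_{k+1}-f_k)}{(g_{k+1}+g_k)^Ts_k}.\tag{3}$$

Hager and Zhang [5] instead watch the orthogonality of $g_k$ to the last $m$ directions. Liu, Liu and Dai [6] put both tests into one algorithm and prove its global convergence. The tests are meant to recognize when the iteration behaves like linear CG. It is therefore natural to ask what rate of convergence follows when both report that it does.

The accelerated rates known to us rest on nonlocal information. Nemirovsky and Yudin [7] make $g_k$ orthogonal to $x_k-x_0$ and to a weighted sum of all earlier gradients. Drori and Taylor [8] obtain the optimal rate when $g_k$ is orthogonal to all earlier gradients. Karimi and Vavasis test running sums [9] or an estimate sequence [10], and change the iteration when the test fails.

The results on purely local information are discouraging. Das Gupta et al. [11] give examples on which classical CG methods do no better than steepest descent. Kuruzov et al. [12] prove that exact subspace minimization with a window of length $m$ can need $\Omega((\kappa/m)\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, on strongly convex functions of large condition number $\kappa$. None of these rates involves the ratio (3).

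We show that this ratio determines the exponent. Suppose that every gradient is exactly orthogonal to the last $m\ge2$ directions and that $r_k\ge r$ at every step, where $0<r\le1$. Put

$$\gamma=\frac{2r}{2-r}.\tag{4}$$

For the Dai–Kou iteration and $N\ge m$, we prove the following.

(i) The worst value of $F_N$ over all dimensions has order $LR^2m^{-2}(m/N)^\gamma$. The upper constant is absolute, and the lower constant depends only on $r$.

(ii) If $r=1$, then $F_N\le16LR^2/N^2$. So two local identities give the unmodified iteration the optimal first-order rate.

(iii) If $R$ is replaced by $D=\max_k\|x_k-x^*\|$, the exact exponent becomes $\max\{\gamma,1\}$.

(iv) A long stretch with $r_k=1$ that is not preceded by a restart certifies only the order $LD^2/(mN)$.

These statements concern runs with the stated readings. The algorithm of [6] does not enforce such readings, and exact orthogonality is much stronger than passing its switching test. For this reason we also prove an upper bound under inequality conditions.

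Section 2 describes the iteration and the tests. Section 3 contains the upper bounds, and Sect. 4 the matching examples. Section 5 concludes.

## 2 The Dai–Kou CG iteration and its two tests

The standard CG iteration of [6] is (2) with

$$\beta_k=\max\left\{\beta_k^{DK},\,-\eta\frac{|g_{k+1}^Td_k|}{\|d_k\|^2}\right\},\qquad 0\le\eta<1.\tag{5}$$

Let $\mathcal S_k=\operatorname{span}\{d_j:\max\{k-m,0\}\le j<k\}$. Algorithm 1 of [6] switches to a subspace iteration when $g_k$ nearly lies in $\mathcal S_k$. It counts a step as quadratic when $|r_k-1|\le\epsilon_4$, or when an absolute version of this test holds. It restarts after MinQuad consecutive quadratic steps, unless all steps since the previous restart were quadratic. It also restarts after MaxRestart steps.

**Definition 2.1** Let $m\ge2$ and $0<r\le1$. An *$(m,r)$-run of length $N$* is a sequence $x_0,\dots,x_N$ generated by (2) and (5), with $\alpha_k>0$ and $g_k\ne0$ for $k<N$, such that

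$$g_k\perp\mathcal S_k\quad(1\le k\le N),\tag{6}$$

$$r_k\ge r\quad(0\le k<N).\tag{7}$$

Condition (6) is the best possible reading of the orthogonality test, and it includes exactness of the line search. Condition (7) with $r=1-\epsilon_4$ is one half of the relative quadratic test. For such runs we put

$$p_{-1}=0,\qquad p_k=-\frac{d_k}{\|g_k\|^2},\qquad a_k=\alpha_k\|g_k\|^2.$$

**Lemma 2.1** *Suppose that (6) holds with $m\ge2$. Then any $m$ consecutive gradients are mutually orthogonal, and $\beta_k=\beta_k^{FR}$. Moreover, for $k<N$,*

$$p_k=p_{k-1}+\frac{g_k}{\|g_k\|^2},\qquad g_k^Tp_{k-1}=0,\qquad x_{k+1}=x_k-a_kp_k,\tag{8}$$

$$F_k-F_{k+1}=\frac{r_ka_k}{2}\ge\frac{\|g_k\|^2}{2L}.\tag{9}$$

*Proof* By (2), $g_j\in\mathcal S_k$ for $k-m<j<k$, which gives the orthogonality. Also $g_k^Td_k=-\|g_k\|^2$ and $d_k^Ty_k=\|g_k\|^2$. Hence $\beta_k^{DK}=\beta_k^{FR}\ge0$, the truncation in (5) is inactive, and (8) follows.

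The equality in (9) is (3). For the inequality, use the standard bound $f_k\ge f_{k+1}-g_{k+1}^Ts_k+\|y_k\|^2/(2L)$ together with $g_{k+1}^Ts_k=g_{k+1}^Tg_k=0$. □

## 3 Convergence analysis

**Assumption 3.1** The function $f$ is convex, its gradient is $L$-Lipschitz continuous, and it has a minimizer $x^*$.

In the proofs of this section we translate so that $x^*=0$. Convexity then gives $g_k^Tx_k\ge F_k$. We also assume $F_N>0$, since otherwise the convergence bounds are trivial.

The first lemma applies the usual argument for orthogonal gradients to one window at a time.

**Lemma 3.1** *Suppose that Assumption 3.1 and (6) hold, and that $N\ge m\ge2$. Let $D=\max_{k\le N}\|x_k-x^*\|$. Then*

$$\sum_{j<m}\frac{F_j^2}{\|g_j\|^2}\le R^2,\qquad F_m\le\frac{2LR^2}{m^2},\qquad F_N\le\frac{4LD^2}{mN}.\tag{10}$$

*Proof* For $k\le j<k+m$ we have $x_j-x_k\in\mathcal S_j$, so $g_j^Tx_k=g_j^Tx_j\ge F_j$. By Bessel's inequality, the sum of $F_j^2/\|g_j\|^2$ over such a window is at most $\|x_k\|^2$. This gives the first bound.

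By (9), $\|g_j\|^2/F_j^2\le2L(1/F_{j+1}-1/F_j)$. The Cauchy–Schwarz inequality therefore yields

$$l^2\le\frac{2L}{F_l}\sum_{j<l}\frac{F_j^2}{\|g_j\|^2},\qquad 1\le l\le N.$$

Take $l=m$ for the second bound. For the third, take $l=N$ and use $\lceil N/m\rceil\le2N/m$ windows. □

The next two lemmas concern any sequence of the form

$$p_{-1}=0,\qquad p_k=p_{k-1}+\lambda_kg_k,\qquad x_{k+1}=x_k-a_kp_k,\qquad\lambda_k,a_k>0,\tag{11}$$

that satisfies, for some $B\ge2$ and all $k<N$,

$$g_k^T(p_k+p_{k-1})\le1,\qquad a_k\le B(F_k-F_{k+1}).\tag{12}$$

By Lemma 2.1, an $(m,r)$-run has this form with $B=2/r$. Put

$$P_k=\|p_k\|^2,\qquad\Lambda_i=\|x_i-x^*\|+2F_i\|p_{i-1}\|,\qquad c_B=\left(\frac12+\sqrt{\frac{B-1}{2B}}\right)^2.$$

Note that $\Lambda_0=R$, $c_2=1$ and $c_B<3/2$.

**Lemma 3.2** *Suppose that Assumption 3.1, (11) and (12) hold. Then*

$$F_l^BP_l\le c_BF_i^{B-2}\Lambda_i^2,\qquad0\le i\le l<N.$$

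*Proof* Define $t_l=BF_l$ and $t_k=t_{k+1}+a_k$ for $i\le k<l$. By (12), $t_k\le BF_k$. Let $t$ decrease from $t_i$ to $t_l$. On $[t_{k+1},t_k]$, put $x(t)=x_k-(t_k-t)p_k$ and $p(t)=p_k$. Thus $x'=p$, and $p$ jumps from $p_{k-1}$ to $p_k$ at $t_k$, for $i\le k\le l$. Consider

$$V=t^B\|p\|^2-Bt^{B-1}x^Tp+\frac{B(B-1)}2t^{B-2}\|x\|^2.$$

Between jumps,

$$\frac{dV}{dt}=\frac{B(B-1)(B-2)}2t^{B-3}\|x\|^2\ge0.$$

At the jump at $t_k$, the change of $V$ is

$$\lambda_kt_k^{B-1}\left(t_kg_k^T(p_k+p_{k-1})-Bg_k^Tx_k\right)\le\lambda_kt_k^{B-1}(t_k-BF_k)\le0.$$

So $V$ never increases as $t$ decreases. Let $Y=t_i^{B/2-1}\Lambda_i$. Since $2(B-1)\ge B$, the value of $V$ before the first jump is at most

$$\frac{B(B-1)}2t_i^{B-2}\left(\|x_i\|+\frac{2t_i}B\|p_{i-1}\|\right)^2\le\frac{B(B-1)}2Y^2.$$

Now put $U=t^{B/2-1}x$ and $Z=t^{B/2}p-\frac B2U$. Direct calculation gives

$$V=\|Z\|^2+\frac{B(B-2)}4\|U\|^2,\qquad tU'=(B-1)U+Z.$$

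The first identity shows that $\|Z\|\le\sqrt{B(B-1)/2}\,Y\le(B-1)Y$. The second then shows that $\|U\|$ is increasing in $t$ wherever $\|U\|>Y$. Since $\|U(t_i)\|\le Y$, we have $\|U\|\le Y$ on $[t_l,t_i]$. After the last jump, therefore,

$$t_l^{B/2}\|p_l\|\le\|Z\|+\frac B2\|U\|\le B\sqrt{c_B}\,Y.$$

Substituting $t_l=BF_l$ and $t_i\le BF_i$ finishes the proof. □

**Remark 1** The function $V$ is patterned on the energies used for Nesterov's method with subcritical damping [13]. Here the role of time is played by the function value. When $r_k\equiv1$, the point $x_k-2F_kp_k$ moves by twice the Polyak step. For quadratics, this link between CG and Polyak steps appears in [14].

**Lemma 3.3** *Under the assumptions of Lemma 3.2, suppose that $(F_k-F_{k+1})(P_k-P_{k-1})\ge c>0$ for $i\le k<N$. Then*

$$F_N^{B-1}\le\frac{4Bc_BF_i^{B-2}\Lambda_i^2}{c(B-1)^2(N-i)^2}.$$

*Proof* Let $K=c_BF_i^{B-2}\Lambda_i^2$ and $b=(B-1)/2$, so that $P_k\le KF_k^{-B}$. Convexity of $F\mapsto F^{-b}$ and concavity of $P\mapsto P^{b/B}$ give

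$$F_{k+1}^{-b}-F_k^{-b}\ge bF_k^{-b-1}(F_k-F_{k+1}),$$

$$P_k^{b/B}-P_{k-1}^{b/B}\ge\frac bBK^{b/B-1}F_k^{b+1}(P_k-P_{k-1}).$$

The product of the two left sides is thus at least $cb^2K^{b/B-1}/B$. Take square roots, sum over $k$, and apply the Cauchy–Schwarz inequality. This yields

$$(N-i)^2\frac{cb^2}BK^{b/B-1}\le F_N^{-b}P_{N-1}^{b/B}\le K^{b/B}F_N^{-2b},$$

which is the assertion. □

**Theorem 3.1** *Suppose that Assumption 3.1 holds. Every $(m,r)$-run of length $N\ge m$ satisfies*

$$F_N\le864\,\frac{LR^2}{m^2}\left(\frac mN\right)^\gamma.$$

*Every $(m,1)$-run of length $N\ge1$ satisfies $F_N\le16LR^2/N^2$.*

*Proof* Take $B=2/r$, so that $\gamma=2/(B-1)$. By (8), $P_k-P_{k-1}=1/\|g_k\|^2$. Hence (9) allows $c=1/(2L)$ in Lemma 3.3. The choice $B=2$, $i=0$ proves the second assertion.

For the first, put $T=2LR^2/m^2$. By (10), $F_N\le F_m\le T$, which suffices if $N<2m$. Let $N\ge2m$. We have

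$$x_m=x_0-\sum_{j<m}\omega_j\frac{g_j}{\|g_j\|^2},\qquad\omega_j=a_j+\dots+a_{m-1}\le BF_j.$$

These gradients are orthogonal and satisfy $g_j^Tx_0\ge F_j$. It follows from (10) that

$$\|x_m\|^2\le R^2+\sum_{j<m}\frac{\omega_j(\omega_j-2F_j)}{\|g_j\|^2}\le R^2+B(B-2)R^2=(B-1)^2R^2.$$

By (10) again, $F_m\|p_{m-1}\|\le R$. Thus $\Lambda_m\le(B+1)R$, and Lemma 3.3 with $i=m$ gives

$$F_N^{B-1}\le48B\left(\frac{B+1}{B-1}\right)^2\frac{LR^2T^{B-2}}{N^2}\le216B\,T^{B-1}\frac{m^2}{N^2}.$$

Finally, $(216B)^{1/(B-1)}\le432$ for $B\ge2$. □

The same argument tolerates errors in the line search and in the orthogonality.

**Theorem 3.2** *Suppose that Assumption 3.1 holds. Let $x_0,\dots,x_N$ be generated by (2) with any positive $\alpha_k,\beta_k$. Suppose that, for $k<N$,*

$$g_k^Td_k<0,\qquad|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\qquad g_{k+1}^Tg_k\le\tfrac12\|g_{k+1}\|^2,\qquad r_k\ge r,$$

*where $0<r\le1$. Let $\Omega$ be the ratio of the largest to the smallest of the numbers $|g_k^Td_k|/(\beta_0\cdots\beta_{k-1})$, $0\le k<N$. If $\Omega\sigma\le1/2$, then*

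$$F_N\le32LR^2N^{-2/(B-1)},\qquad B=\frac{2\Omega(1+\sigma)}{r(1-\sigma)}.$$

*Proof* Put $\lambda_k=\lambda_0/(\beta_0\cdots\beta_{k-1})$, $p_k=-\lambda_kd_k$ and $a_k=\alpha_k/\lambda_k$. Then (11) holds. Let $b_k=g_k^Tp_k$, and choose $\lambda_0>0$ so that $\max_kb_k=1/(1+\sigma)$. Write $g_{k+1}^Tp_k=\sigma_kb_k$, where $|\sigma_k|\le\sigma$, and set $\sigma_{-1}b_{-1}=0$. Then

$$g_k^T(p_k+p_{k-1})=b_k+\sigma_{k-1}b_{k-1}\le1,\qquad F_k-F_{k+1}=\tfrac12r_ka_kb_k(1+\sigma_k)\ge\frac{a_k}B,$$

which is (12). Cocoercivity and the condition on $g_{k+1}^Tg_k$ give

$$a_k\ge a_kb_k(1-\sigma_k)=y_k^Ts_k\ge\|y_k\|^2/L\ge\|g_k\|^2/L.$$

Since $\lambda_k\|g_k\|^2=b_k-\sigma_{k-1}b_{k-1}$, we also have

$$\|g_k\|^2(P_k-P_{k-1})=b_k^2-\sigma_{k-1}^2b_{k-1}^2\ge\frac{\Omega^{-2}-\sigma^2}{(1+\sigma)^2}\ge\frac3{B^2}.$$

Apply Lemma 3.3 with $i=0$, $c=3/(B^3L)$ and $F_0\le LR^2/2$. It gives $F_N^{B-1}\le16B^2(LR^2/2)^{B-1}/N^2$, and $(16B^2)^{1/(B-1)}\le64$. □

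**Remark 2** The number $\Omega$ can be computed during the run. For the Dai–Kou iteration it equals one under (6). For the Dai–Yuan method it always equals one, because $g_{k+1}^Td_{k+1}=\beta_k^{DY}g_k^Td_k$. The condition on $g_{k+1}^Tg_k$ is a weak form of Powell's test [15].

## 4 Worst-case examples

Fix $r\in(0,1]$ and put $\theta=r/2=\gamma/(\gamma+2)$. In this section all constants, including those implied by $O$ and $\asymp$, depend only on $r$.

We first build one slowly converging trajectory of the recursion (8). We then run $m$ copies of it in orthogonal subspaces, visiting them in turn. Cyclic use of orthogonal directions, followed by interpolation, also underlies the examples in [12], where the steps are multiples of the gradient.

### 4.1 A single trajectory

Let $\Gamma(z)=e^{-z^2/2}(z^j/\sqrt{j!})_{j\ge0}\in\ell^2$, so that $\langle\Gamma(z),\Gamma(\tilde z)\rangle=e^{-(z-\tilde z)^2/2}$. Each derivative of $\Gamma$ has constant norm, and

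$$\|\Gamma'\|^2=1,\qquad\|\Gamma''\|^2=3,\qquad\langle\Gamma',\Gamma''\rangle=0,\qquad\langle\Gamma,\Gamma''\rangle=-1.$$

With $A=\sqrt{(\gamma+2)/3}$, define for large real $u$

$$z(u)=2A\sqrt u,\qquad\rho(u)=u^{(1-\gamma)/2}(1+u^{-1/4}),\qquad\xi(u)=\rho(u)\Gamma(z(u)).$$

**Lemma 4.1** *For large $u$ there are positive functions $a(u),t(u)$ and vectors $p(u),g(u)$ such that*

$$\xi(u+1)=\xi(u)-a(u)p(u),\qquad t(u+1)=t(u)-a(u),$$

$$p(u)=p(u-1)+\frac{g(u)}{\|g(u)\|^2},\qquad\langle g(u),p(u-1)\rangle=0.$$

*As $u\to\infty$,*

$$a(u)\sim Au^{-\gamma-1},\qquad t(u)\sim\frac A\gamma u^{-\gamma},\qquad t'(u)\sim-a(u),\qquad\|g(u)\|^2\asymp a(u).$$

*Moreover, $G(u)=\langle g(u),\xi(u)\rangle$ satisfies*

$$G(u)\sim\frac{ua(u)}{\gamma+2},\qquad G(u)\ge\theta t(u)+a(u).\tag{13}$$

*Proof* Let $h=z'(u)=Au^{-1/2}$, and put

$$\Delta=\xi(u)-\xi(u-1),\qquad E=\xi(u+1)-2\xi(u)+\xi(u-1).$$

Differentiation gives $\xi'=\rho h(\Gamma'+O(h))$, $\xi''=\rho h^2(\Gamma''+O(h))$ and $\xi'''=O(\rho h^3)$. By Taylor's formula, $\Delta=\rho h(\Gamma'+O(h))$ and $E=\rho h^2(\Gamma''+O(h))$. Since $\Gamma'\perp\Gamma''$, the component of $E$ orthogonal to $\Delta$ is

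$$E^\perp=\rho h^2(\Gamma''+O(h)).$$

Let $\ell(u)=\|\Delta+E\|$, and let $\varphi(u)$ be the angle between $\Delta$ and $\Delta+E$, which is acute. Then

$$\ell=\rho h(1+O(h)),\qquad\sin^2\varphi=\frac{\|E^\perp\|^2}{\ell^2}=\frac{\gamma+2}u+O(u^{-3/2}).\tag{14}$$

Hence $\psi(u)=-\log\cos^2\varphi(u)+(\gamma+2)\log(1-1/u)$ is $O(u^{-3/2})$. Define

$$P(u)=u^{\gamma+2}\exp\Big(-\sum_{j\ge1}\psi(u+j)\Big)=u^{\gamma+2}\big(1+O(u^{-1/2})\big).$$

This function satisfies $P(u-1)=P(u)\cos^2\varphi(u)$ exactly. Put

$$a(u)=\frac{\ell(u)}{\sqrt{P(u)}},\qquad p(u)=\frac{\xi(u)-\xi(u+1)}{a(u)},\qquad t(u)=\sum_{j\ge0}a(u+j).$$

Then $\|p(u)\|^2=P(u)$, so $p(u-1)$ is the orthogonal projection of $p(u)$ onto the line of $\Delta$. Thus $p(u)-p(u-1)=-E^\perp/a$, and the four identities hold with $g(u)=-aE^\perp/\|E^\perp\|^2$. It follows that

$$\|g(u)\|^2=\frac1{P\sin^2\varphi}\asymp u^{-\gamma-1},\qquad G(u)=\frac a{3h^2}(1+O(h))=\frac{ua}{\gamma+2}(1+O(h)).$$

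From (14),

$$a(u)=Au^{-\gamma-1}\big(1+u^{-1/4}+O(u^{-1/2})\big),\qquad t(u)=Au^{-\gamma}\Big(\frac1\gamma+\frac{u^{-1/4}}{\gamma+1/4}+O(u^{-1/2})\Big).$$

The leading terms of $G$ and $\theta t$ cancel, and

$$G(u)-\theta t(u)\sim\frac{Au^{-\gamma-1/4}}{(\gamma+2)(4\gamma+1)}.$$

This exceeds $a(u)$ for large $u$, which proves (13).

It remains to estimate $t'$. For $i,j\in\{-1,0,1\}$, the explicit quantities $\langle\xi(u+i),\xi(u+j)\rangle/\rho(u)^2$ are holomorphic functions of $u^{-1/4}$ near zero. So $\ell^2/\rho^2$ and $\cos^2\varphi$ are meromorphic there, and (14) identifies their leading Laurent terms. These expansions may therefore be differentiated, giving

$$\psi'=O(u^{-5/2}),\qquad(\log\ell)'=-\frac\gamma{2u}+O(u^{-5/4}),\qquad(\log P)'=\frac{\gamma+2}u+O(u^{-3/2}).$$

Hence $a'(u)\sim-(\gamma+1)Au^{-\gamma-2}$. Termwise summation yields $t'(u)\sim-a(u)$. □

From now on, $u_0$ is a sufficiently large constant. In particular, for $u\ge u_0$,

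$$a(u)\le\frac{t(u)}4,\qquad0<-\frac{t'(u)}{t(u)}\le\frac{\gamma+1/4}u.\tag{15}$$

The next lemma passes from neighbouring points of the trajectory to all its points.

**Lemma 4.2** *Let $\nu=(\gamma+3/2)/(\gamma+1/4)$ and $u\ge u_0+1$. Then*

$$\langle g(u),\xi(w)\rangle\le G(u)\qquad(u_0\le w\le u-1),\tag{16}$$

$$\langle g(u),\xi(w)\rangle\le(G(u)-a(u))\left(\frac{t(w)}{t(u+1)}\right)^\nu\qquad(w\ge u+1).\tag{17}$$

*Proof* The vector $g(u)$ is a positive multiple of $p(u)-p(u-1)$. It is therefore a combination of $\xi(u)$, $\xi(u+1)$ and $\xi(u-1)$ with signs $+,-,-$. For $b\in\{0,\gamma+3/2\}$, put $q_b(w)=w^b\langle g(u),\xi(w)\rangle$. In the variable $\zeta=z(w)$,

$$q_b=w^b\rho(w)e^{-\zeta^2/2+\zeta z(u)}\left[c_0-c_+e^{(z(u+1)-z(u))\zeta}-c_-e^{(z(u-1)-z(u))\zeta}\right],$$

where $c_0,c_\pm>0$ do not depend on $w$. The bracket is concave in $\zeta$. The logarithm of the factor before it has second derivative $-1+O(\zeta^{-2})$, which is negative for $w\ge u_0$. So the set where $q_b>0$ is an interval, and $\log q_b$ is concave in $\zeta$ on it.

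By Lemma 4.1, $q_0(u-1)=q_0(u)=G(u)>0$. Log-concavity gives (16).

Also $q_0(u+1)=G(u)-a(u)$. For $b=\gamma+3/2$, (13) gives

$$\frac{q_b(u+1)}{q_b(u)}=\Big(1+\frac1u\Big)^b\Big(1-\frac{a(u)}{G(u)}\Big)=1-\frac{1/2+o(1)}u\in(0,1).$$

Hence $q_b(w)\le q_b(u+1)$ for $w\ge u+1$. By (15), $((u+1)/w)^b\le(t(w)/t(u+1))^\nu$, and (17) follows. □

A CG run must begin along its first gradient, which we arrange with one extra coordinate. Let $e$ be a unit vector orthogonal to $\ell^2$, let $M>0$, and let $v\in[u_0,u_0+1)$. The *path starting at $v$* is the continuous function $\chi(\tau)$, $\tau>0$, with vertices

$$\chi(t(v+j))=\xi(v+j)+Mt(v+j)e,\qquad j=0,1,\dots$$

It is affine between vertices and constant for $\tau\ge t(v)$. On $[t(u+1),t(u)]$, where $u=v+j$, its derivative is $p(u)+Me$.

To the vertex $t(v+j)$ we attach the gradient $g(v+j)$ if $j\ge1$. To the first vertex we attach

$$\frac{p(v)+Me}{\|p(v)\|^2+M^2}.$$

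Thus $\chi'$ is the sum of the vectors $\hat g/\|\hat g\|^2$ over the gradients $\hat g$ of all vertices passed as $\tau$ decreases.

**Lemma 4.3** *The constant $M$ can be chosen, independently of $v$, so that the following holds. If $\hat g$ is attached to the vertex $t=t(u)$ and $a=a(u)$, then $\|\hat g\|^2=O(a)$ and*

$$\langle\hat g,\chi(\tau)-\chi(t)\rangle\le0\qquad(\tau\ge t),\tag{18}$$

$$\langle\hat g,\chi(t)-\chi(\tau)\rangle\ge\theta(t-\tau)+\tfrac14\min\{t-\tau,a\}\qquad(0<\tau\le t),\tag{19}$$

$$\langle\hat g,\chi(t)\rangle\ge\theta t+\tfrac14a.\tag{20}$$

*At the first vertex, (19) holds with $1/2$ in place of $\theta$.*

*Proof* For $\tau\in[t-a,t]$, the left side of (19) equals $t-\tau$, which suffices. So (19) needs proof only for $\tau\le t-a$.

*Case I: $u\ge v+1$.* Here $\hat g=g(u)\perp e$. The norm bound and (20) follow from Lemma 4.1, and (18) follows from (16). Put $G=G(u)$. Since $\nu\ge1$, (17) gives

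$$\langle\hat g,\chi(\tau)\rangle\le(G-a)\frac{\tau}{t-a}$$

at all vertices $\tau\le t-a$, and hence between them. The affine function

$$\tau\mapsto G-(G-a)\frac\tau{t-a}-\theta(t-\tau)$$

equals $(1-\theta)a\ge a/2$ at $\tau=t-a$. By (13), it is at least $a$ at $\tau=0$. This proves (19).

*Case II: $u=v$.* Inequality (18) is trivial. The product $\langle p(v),\xi(w)\rangle$ decays exponentially in $w$, uniformly in $v\in[u_0,u_0+1]$. It is therefore $O(t(w))$, and at every vertex $\tau$,

$$\langle\hat g,\chi(\tau)\rangle=\tau\,\frac{M^2+O(1)}{M^2+\|p(v)\|^2}.$$

Choose $M$ so large that $|\langle\hat g,\chi(\tau)\rangle-\tau|\le a\tau/(8t)$ at all vertices, and hence for all $\tau\le t$. For $\tau\le t-a$, the left side of (19) is then at least

$$t-\tau-\frac a4\ge\frac{t-\tau}2+\frac a4.$$

Also $\langle\hat g,\chi(t)\rangle\ge t-a/8$, which gives (20). The norm bound holds because $v$ ranges over a bounded set. □

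### 4.2 Sharpness of the rate

We use the interpolation theorem of Taylor, Hendrickx and Glineur [16, Theorem 4]. Let $0\le\mu<L$. Finitely many triples $(x_k,g_k,f_k)$ are the points, gradients and values of a $\mu$-strongly convex function with $L$-Lipschitz gradient if and only if, for all $k,l$,

$$I_{kl}:=f_l-f_k-g_k^T(x_l-x_k)\ge\frac{\frac1L\|g_l-g_k\|^2+\mu\|x_l-x_k\|^2-\frac{2\mu}L(g_l-g_k)^T(x_l-x_k)}{2(1-\mu/L)}.$$

In particular, if $I_{kl}>\|g_l-g_k\|^2/(2L)$ for all $k\ne l$, such a function exists for some $\mu>0$.

**Theorem 4.1** *For each $r\in(0,1]$ there is $c(r)>0$ with the following property. For all $N\ge m\ge2$, there are a dimension $n$, a strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient, and an $(m,r)$-run of length $N$ with $r_k\equiv r$, such that*

$$F_N\ge c(r)\frac{LR^2}{m^2}\left(\frac mN\right)^\gamma.$$

*If $r\ge2/3$, the same bound holds with $R$ replaced by $D=\max_{k\le N}\|x_k-x^*\|$.*

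*Proof* The proof has three steps.

*I. The run.* Take $m$ mutually orthogonal copies of $\ell^2\oplus\mathbb Re$. In copy $i$, $0\le i<m$, let $\chi_i$ be the path starting at $u_0+i/m$. For $0\le k\le N$, put

$$u_k=u_0+\frac km,\qquad\tau_k=t(u_k),\qquad x_k=\sum_i\chi_i(\tau_k),\qquad f_k=\theta\tau_k.$$

The time $\tau_k$ is a vertex of the path with index $k\bmod m$. Let $g_k$ be the gradient attached to it. All these vectors lie in a finite-dimensional space.

No path has a vertex strictly between $\tau_{k+1}$ and $\tau_k$. Therefore

$$x_{k+1}=x_k-(\tau_k-\tau_{k+1})p_k,\qquad p_k=\sum_{j\le k}\frac{g_j}{\|g_j\|^2}.$$

Let $\max\{k-m,0\}\le j<k$. The component of $p_j$ in the copy containing $g_k$ is zero if $k<m$, and is $p(u_k-1)+Me$ otherwise. In both cases $g_k\perp p_j$.

The directions $d_k=-\|g_k\|^2p_k$ thus satisfy (6), and they satisfy (2) with $\beta_k^{FR}$. The calculation in Lemma 2.1 shows that this parameter equals (5). Finally, (3) gives $r_k=2\theta=r$.

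*II. The function.* Add the triple $(x_*,g_*,f_*)=(0,0,0)$, and regard its index as larger than all others. By Lemma 4.3,

$$I_{kl}\ge\theta(\tau_l-\tau_k)\quad(l<k\le N),\qquad I_{kl}\ge\tfrac14\min\{\tau_k-\tau_l,a(u_k)\}\quad(k<l\le N),$$

$$I_{k*}\ge\tfrac14a(u_k),\qquad I_{*k}=\theta\tau_k\ge\theta a(u_k).$$

Since $t'\sim-a$, we have $\tau_j-\tau_{j+1}\asymp a(u_j)/m$. So, for $k\ne l$ and $j=\min\{k,l\}$, there are constants $c,C>0$ with

$$I_{kl}\ge c\,\frac{a(u_j)}m,\qquad\|g_k-g_l\|^2\le Ca(u_j).$$

The interpolation theorem applies with $L=Cm/c$. The resulting function has the unique minimizer $0$ and minimum value $0$.

*III. The error.* We have $R^2=\sum_i\|\chi_i(\tau_0)\|^2=O(m)$ and

$$F_N=\theta t(u_0+N/m)\asymp(m/N)^\gamma.$$

Together with $L=O(m)$, this proves the bound. If $r\ge2/3$, then $\gamma\ge1$ and $\rho$ is bounded. All paths are then uniformly bounded, so $D^2=O(m)$. □

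**Corollary 4.1** *Fix $r\in(0,1]$ and let $N\ge m\ge2$. Take suprema over all dimensions, all functions satisfying Assumption 3.1, and all $(m,r)$-runs of length $N$. Then*

$$\sup\frac{F_N}{LR^2}\asymp\frac1{m^2}\left(\frac mN\right)^\gamma,\qquad\sup\frac{F_N}{LD^2}\asymp\frac1{m^2}\left(\frac mN\right)^{\max\{\gamma,1\}}.$$

*Proof* The upper bounds are Theorem 3.1 and (10). The lower bounds are Theorem 4.1. In the second formula, for $r<2/3$, use the example with ratio $2/3$. □

**Remark 3** The examples are admissible runs of Algorithm 1 of [6] if MaxRestart exceeds $N$ and the sufficient decrease parameter satisfies $\delta\le r/2$. Indeed, the exact steps then satisfy the improved Wolfe conditions, and the subspace iteration is never entered. The relative quadratic test gives the same answer at every step. Replacing $f(x)$ by $\lambda^2f(x/\lambda)$ with large $\lambda$ keeps the stopping test from firing, and also the absolute quadratic test if $r<1$. Hence no adaptive restart occurs. We make no claim that a particular line search code returns these steps.

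### 4.3 The role of the restart

Theorem 3.1 requires the quadratic stretch to begin with a steepest descent step. Supplying such a step is the purpose of the Dai–Kou restart. The requirement cannot be dropped.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. For all $N\ge m\ge2$, there are a function satisfying Assumption 3.1 and an $(m,2/3)$-run of length $5N$ such that $r_k=1$ for $4N\le k<5N$ and*

$$F_{5N}\ge c\,\frac{LD^2}{mN},\qquad D=\max_{k\le5N}\|x_k-x^*\|.$$

By comparison, an $(m,1)$-run of length $N$ restarted at $x_{4N}$ would have error at most $16LD^2/N^2$.

*Proof* Use the points and gradients of Theorem 4.1 with $r=2/3$, so that $\gamma=1$, $\theta=1/3$ and $\nu=2$. Put $T=\tau_{4N}$ and change the values to

$$f_k=\Phi(\tau_k),\qquad\Phi(\tau)=\min\left\{\frac\tau3,\ \frac\tau2-\frac T6\right\}.$$

The ratios $r_k$ are then as stated. By (15), $\tau_{5N}\ge(4/5)^{5/4}T\ge2T/3$. On $[2T/3,\infty)$ we have $\tau/4\le\Phi(\tau)\le\tau/3$, and the slopes of $\Phi$ are at least $1/3$. Thus Steps II and III remain valid once (19) is replaced by

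$$\langle\hat g,\chi(t)-\chi(\tau)\rangle\ge\Phi(t)-\Phi(\tau)+\tfrac14\min\{t-\tau,a\}\qquad(2T/3\le\tau\le t).\tag{21}$$

The slopes of $\Phi$ are at most $1/2$. So (21) holds for $\tau\ge t_1:=t-a$, and by Lemma 4.3 it holds when $t$ is the first vertex of a path.

In the remaining case, let $\tau\in[T/2,t_1]$ be a vertex. By (17) and (13), the left side of (21) is at least

$$a+\frac{t_1}3\Big(1-\frac{\tau^2}{t_1^2}\Big)=a+\frac{t_1-\tau}3+\frac\tau3\Big(1-\frac\tau{t_1}\Big).$$

Since $\tau\ge T/2$, the last term is at least $\frac16(\min\{t_1,T\}-\tau)_+$. The whole expression is therefore at least

$$a+\Phi(t_1)-\Phi(\tau)\ge\frac a2+\Phi(t)-\Phi(\tau).$$

Between consecutive vertices in $[T/2,t_1]$, the left side of (21) is affine in $\tau$ and the right side is convex. By (15), these segments cover $[2T/3,t_1]$. This proves (21). □

## 5 Conclusions

We have determined, up to constants, what the two tests of the improved Dai–Kou algorithm certify on smooth convex functions when the local orthogonality is exact. The memory $m$ affects only the factor $m^{\gamma-2}$. The exponent of $N$ is set by the quadratic test: a relative tolerance $0\le\epsilon_4<1$ gives exactly $2(1-\epsilon_4)/(1+\epsilon_4)$. In terms of a bound on all the iterates, the quadratic test improves on orthogonality alone precisely when $\epsilon_4<1/3$. Without a restart at the start of a quadratic stretch, this improvement can be lost entirely. We have not determined whether the dependence on $\sigma$ and $\Omega$ in Theorem 3.2 is sharp.
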